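# Minimax estimation of Kronecker covariance factors at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrays with a separable covariance are often observed only a few times. Each covariance factor must then be learned from fibers that are themselves correlated in an unknown way. We determine how well this can be done without sparsity or conditioning assumptions. For $n$ Gaussian arrays with dimensions $d_1\ge\dots\ge d_k$ and $N=nd_1\cdots d_k$ entries in total, the minimax relative error for the $a$th factor, in operator or normalized Frobenius norm, is of order
$$\min\{1,\ d_a/\sqrt N+d_1d_a/N\}.$$
The constants are absolute, and the result holds for every $n\ge1$, every $k\ge 2$ and all dimensions, including those for which the maximum likelihood estimator does not exist. Under a growth condition on the shorter modes we also find the exact asymptotic constant. With $\gamma=d_1^2/N$, the best efficiency relative to knowing the first factor is $1-\gamma+\gamma^2/3$ for $\gamma\le1$ and $1/(3\gamma)$ for $\gamma\ge1$. Maximum likelihood attains only $1-\gamma$.

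*Keywords:* tensor normal model, matrix normal model, sample complexity, nuisance parameters, geodesic convexity

## 1 Introduction

Many data sets in machine learning are arrays, indexed for instance by task, feature and time. A standard model for their dependence has one covariance factor per axis, or mode, and combines the factors by a Kronecker product (Dutilleul, 1999; Hoff, 2011). The model needs very little replication, because a single array contains many fibers along each mode. If all other factors were known, we could decorrelate these fibers and treat them as an independent sample.

The basic question is how much is lost when the other factors are unknown and arbitrary. Franks et al. (2026) and He and Cheng (2026) gave guarantees for the maximum likelihood estimator (MLE) that do not involve condition numbers. For tensors, these guarantees require enough data to estimate the largest factor. The minimax error of a given factor, for given dimensions and sample size, has remained open.

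There are three difficulties. First, the error in a large factor can greatly exceed the accuracy attainable for a small one, so we must show that it does not spread between modes. Second, when one mode is very long, the MLE does not exist. Third, when two modes are long and the rest of the data set has bounded size, no subarray meets the sample size requirements of existing theory. A single $d\times d\times 2$ array is the simplest example.

### 1.1 Our approach and contributions

Our main result, Theorem 2, gives the minimax rate for every factor at every sample size. Its upper bound has three parts. When $N$ exceeds a constant multiple of $d_1^2$, we show that the MLE estimates each factor at its own oracle rate. When one mode is too long, we discard part of it. When two modes are long, we use a new estimator that averages log-determinants over linear combinations of slices. It recovers the $2\times2$ factor of one $d\times d\times2$ array with error $O(1/d)$, although neither large factor can be estimated consistently.

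Theorem 4 identifies the exact cost of an unknown long mode. The optimal procedure combines the likelihoods of nested sets of rows. It improves on the MLE whenever $d_1^2/N$ has a positive limit.

### 1.2 Related work

Sparse Kronecker models with bounded spectra were studied by Tsiligkaridis et al. (2013) and Zhou (2014). Existence and uniqueness of the unrestricted MLE were studied by Drton et al. (2021) and settled by Derksen and Makam (2021) and Derksen et al. (2022).

The closest work is that of Franks et al. (2026). For tensors they assume $N\gtrsim k^2d_1^3$ and bound the normalized Frobenius error of every factor by $O(\sqrt k\,d_1/\sqrt N)$. For matrices they obtain operator norm rates that are optimal up to logarithms, together with the $k=2$ case of our operator norm lower bound. We credit two devices to their treatment of matrices: making the nuisance factor nearly singular, and discarding part of the long mode.

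He and Cheng (2026) lowered the tensor threshold to one that is quadratic in $d_1$. In Section B we localize the likelihood equations, extend their solution as an equivariant Lipschitz map, and apply Gaussian concentration. To our understanding this scheme is theirs, and we claim no novelty for it. We use it to obtain a separate rate for each mode, a threshold free of $k$, and a comparison with the oracle. Theorems 2 and 4 extend below the quadratic threshold.

The trace argument in Lemma S1 is due to Haagerup and Thorbjørnsen (1999) and Pisier (2014). The weights in Algorithm 2 and the reduction by the triangular group go back to James and Stein (1961).

### 1.3 Notation and organization

We write $|x|$ for the Euclidean norm, and $\|A\|_2$ and $\|A\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive absolute constants whose values may differ between occurrences; $c_p,C_p$ may depend on $p$. For $p\times p$ positive definite matrices, put
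$$\delta_{\rm op}(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_2,\qquad \delta_F(A,B)=p^{-1/2}\|\log(B^{-1/2}AB^{-1/2})\|_F.$$
These are the Thompson metric and a normalized Fisher–Rao metric. They measure relative error, and $\delta_F\le\delta_{\rm op}$.

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

## 2 Models and methods

**The model.** Let $k\ge2$ and $d_1\ge\dots\ge d_k\ge2$. We observe $n$ independent centered Gaussian arrays with covariance $\sigma^2\Sigma_1\otimes\dots\otimes\Sigma_k$. The scale $\sigma>0$ and the positive definite factors are unknown, and we normalize $\det\Sigma_a=1$. Stacking the data gives
$$X=\sigma\,(I_n\otimes\Sigma_1^{1/2}\otimes\dots\otimes\Sigma_k^{1/2})Z,\qquad Z\sim\mathcal N(0,I_N).\tag{1}$$
Let $X_{(a)}$ be the $d_a\times(N/d_a)$ matrix of fibers along mode $a$. We set
$$m=N/d_1,\qquad q=\min(d_1,m),\qquad \gamma=d_1/m,\qquad \Gamma=I_n\otimes\Sigma_2\otimes\dots\otimes\Sigma_k,$$
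so that $X_{(1)}=\sigma\Sigma_1^{1/2}Z_{(1)}\Gamma^{1/2}$. The minimax risk of factor $a$ is
$$R_a^{\rm op}=\inf_{\widehat\Sigma_a}\ \sup_{\sigma,\Sigma_1,\dots,\Sigma_k}\mathbb E\min\{1,\delta_{\rm op}^2(\widehat\Sigma_a,\Sigma_a)\},$$
and $R_a^F$ is defined in the same way with $\delta_F$.

### 2.1 Maximum likelihood and the oracle

After profiling out $\sigma$, the MLE is $\widehat\Sigma_a=\widehat\Theta_a^{-1}$, where the $\widehat\Theta_a$ minimize
$$\langle X,(I_n\otimes\Theta_1\otimes\dots\otimes\Theta_k)X\rangle\quad\text{over }\Theta_a\succ0,\ \det\Theta_a=1.\tag{2}$$
Throughout, minimizers are chosen measurably, and an estimator returns identity matrices when its defining problem has no solution.

An oracle that knows everything except $\Sigma_a$ can form the sample covariance $\Sigma_a^{1/2}W_a\Sigma_a^{1/2}$. Here $W_a$ and its traceless part are
$$W_a=\frac{d_a}{N}Z_{(a)}Z_{(a)}^T,\qquad S_a=W_a-\frac{\operatorname{tr}W_a}{d_a}I.\tag{3}$$

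### 2.2 Cropping method

A subarray again follows model (1), and the factors of its uncropped modes are unchanged. Let $C_0$ be the integer in Theorem 1 below.

**Algorithm 1: Cropped estimation of one factor**

*Input:* $X$ and a mode $a$. *Output:* $\widehat\Sigma_a$. Use the first case that applies.

1. **No long mode.** If $N\ge C_0d_1^2$, return the MLE of $\Sigma_a$.
2. **One long mode.** If $a\ge2$ and $m\ge C_0d_2$, keep the first $\lfloor m/C_0\rfloor$ indices of mode 1. Return the MLE of $\Sigma_a$ from the cropped data.
3. **Two long modes.** If $a\ge3$, put $d=d_2$ and $p=d_a$. Keep one sample, the first $d$ indices of mode 1, and one index of each mode outside $\{1,2,a\}$. This leaves slices $Y_1,\dots,Y_p\in\mathbb R^{d\times d}$. With $Y(u)=\sum_iu_iY_i$ and $\mu$ uniform on the unit sphere of $\mathbb R^p$, define
$$F(G)=\frac1d\int\log|\det Y(Gw)|\,d\mu(w),\qquad \det G=1.\tag{4}$$
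Choose $\widehat G$ with $F(\widehat G)\le\inf F+d^{-2}$, and return $(\widehat G\widehat G^T)^{-1}$.
4. **Otherwise,** return the identity.

### 2.3 Nested determinant method

Cropping at one level loses a constant factor. Our second method uses all levels together.

**Algorithm 2: Nested determinant estimation**

*Input:* $X$. *Output:* $\widehat\Sigma_2,\dots,\widehat\Sigma_k$.

1. **Set the weights.** Let $c_j=2$ for $j<q$, and let $c_q=m-q+1$.
2. **Minimize.** Let $X_{[j]}$ consist of the first $j$ rows of $X_{(1)}$. Over $\Theta_a\succ0$ with $\det\Theta_a=1$, minimize
$$\sum_{j=1}^qc_j\log\det\big(X_{[j]}(I_n\otimes\Theta_2\otimes\dots\otimes\Theta_k)X_{[j]}^T\big).\tag{5}$$
3. **Return** $\widehat\Sigma_a=\widehat\Theta_a^{-1}$.

**Remarks.** When $d_1\le m$, profiling $\Theta_1$ out of (2) gives (5) with $c_q=m$ and all other weights zero. The MLE thus uses only the largest of the nested sets of rows.

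## 3 Theoretical results

We first treat the MLE, on which Algorithm 1 relies, and then give the minimax results.

### 3.1 Maximum likelihood above the threshold

**Theorem 1.** *Let $s=\min\{kd_1,\ d_1+N^{2/5}\}$. There are absolute constants $C_1,\varepsilon_0>0$ and an absolute integer $C_0$ for which the MLE satisfies the following.*

**(I)** *Suppose $C_1s/\sqrt N\le\varepsilon\le\varepsilon_0$. On an event $\mathcal E$ of probability at least $1-2e^{-c\varepsilon^2N/s}$, the MLE exists and is unique. For each $a$ and $t>0$, the bounds*
$$\delta_{\rm op}(\widehat\Sigma_a,\Sigma_a)\le C\sqrt{\frac{d_a(d_a+t)}N},\qquad \big\|\log(\Sigma_a^{-1/2}\widehat\Sigma_a\Sigma_a^{-1/2})-S_a\big\|_2\le C\varepsilon\sqrt{\frac{d_a(d_a+t)}N}$$
*hold on $\mathcal E$ outside an event of probability at most $2e^{-t}$.*

**(II)** *If $N\ge C_0d_1^2$, then $\mathbb E\min\{1,\delta_{\rm op}^2(\widehat\Sigma_a,\Sigma_a)\}\le Cd_a^2/N$ for every $a$.*

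The proof is in Section B.

**Remarks.** If $d_1^2/N\to0$, we may take $\varepsilon=(s/\sqrt N)^{1/2}\to0$. The logarithmic error of factor $a$ is then $S_a+o_P(d_a/\sqrt N)$ in operator norm. To first order it is the error of the oracle, however unequal the dimensions are.

### 3.2 Minimax risks and the errors of Algorithms 1 and 2

**Theorem 2.** *For all $n\ge1$, $k\ge2$, $d_1\ge\dots\ge d_k\ge2$ and $a\le k$,*
$$c\rho_a^2\le R_a^F\le R_a^{\rm op}\le C\rho_a^2,\qquad\text{where}\quad \rho_a=\min\Big\{1,\ \frac{d_a}{\sqrt N}+\frac{d_1d_a}{N}\Big\}.$$
*Algorithm 1 attains the upper bound.*

The proof is in Section C. Substitution gives two special cases.

**Corollary 3.** *Up to absolute constants and truncation at one, the minimax errors are as follows.*

**(I)** *For $n$ matrices of size $p\times d$, the error for the $p\times p$ factor is $\sqrt{p/(nd)}+1/n$.*

**(II)** *For one three-way array, the errors for the three factors are*
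$$\sqrt{\frac{d_1}{d_2d_3}},\qquad \sqrt{\frac{d_2}{d_1d_3}}+\frac1{d_3},\qquad \sqrt{\frac{d_3}{d_1d_2}}+\frac1{d_2}.$$

For the exact constant we consider a sequence of models in which $n$, $k$ and all dimensions may vary. Put $d_\circ=\sum_{a\ge2}d_a$. Let $p_\circ=\sum_{a\ge2}(d_a-1)(d_a+2)/2$ be the number of free parameters in $\Gamma$.

**(A1)** The shorter modes satisfy $d_\circ^3/\min(N,m^2)\to0$.

**Theorem 4.** *Suppose (A1) holds, and use the loss $\min\{1,\sum_{a\ge2}\delta_F^2(\widehat\Sigma_a,\Sigma_a)\}$.*

**(I)** *The minimax risk and the risk of Algorithm 2 both equal*
$$(1+o(1))\frac{2p_\circ}{N\,e(\gamma)},\qquad e(\gamma)=\begin{cases}1-\gamma+\gamma^2/3,&\gamma\le1,\\ 1/(3\gamma),&\gamma\ge1.\end{cases}$$

**(II)** *If $\limsup\gamma<1$, the risk of the MLE equals $(1+o(1))\,2p_\circ/\{N(1-\gamma)\}$.*

The proof is in Section D.

**Remarks.** The oracle errors (3) satisfy $\sum_{a\ge2}\mathbb E\|S_a\|_F^2/d_a=2p_\circ/N$, so $e(\gamma)$ is a relative efficiency. Once $d_1\ge m$, the rows of $X_{(1)}$ are worth $m/3$ independent rows in the worst case, regardless of their number.

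In that range all full-rank $d_1\times m$ matrices lie in one orbit of $GL(d_1)$. Any estimator of $\Gamma$ that is invariant under changes of basis in mode 1 is therefore almost surely constant. Both algorithms give up this invariance.

Condition (A1) allows $n=1$. For example, it holds for one $d_1\times d\times d$ array when $d\to\infty$ and $d_1/d\to\infty$. Theorem 2 also holds with an unknown mean array when $n\ge2$, since orthonormal contrasts give $n-1$ centered samples.

## 4 Conclusion

The minimax error of a Kronecker factor is its oracle error $d_a/\sqrt N$ plus a term $d_1d_a/N$ due to the longest mode. A factor can be learned accurately when other factors cannot be learned at all, and optimal estimation in that regime requires departing from maximum likelihood.

Our proofs use Gaussianity. The exact constant is proved only under (A1), whereas the rate in Theorem 2 has no side condition. We make no running time claim for the bounded-dimensional minimization (4).

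---

# Supplement

## Outline

Section A fixes notation and collects standard facts. Sections B, C and D prove Theorems 1, 2 and 4, respectively.

## A Preliminary results

Let $\mathfrak g$ be the space of tuples $K=(K_1,\dots,K_k)$ of traceless $d_a\times d_a$ matrices, and let $\mathfrak p$ be the subspace of symmetric tuples. Define
$$L(K)=\sum_aI_n\otimes I\otimes\dots\otimes K_a\otimes\dots\otimes I,\qquad \langle K,K'\rangle=\sum_a\frac{\operatorname{tr}(K_a^TK_a')}{d_a}.$$
With $d_*=\sum_ad_a$, tracelessness and the Cauchy–Schwarz inequality give
$$\|L(K)\|_F^2=N\|K\|^2,\qquad \|L(K)\|_2\le\sum_a\|K_a\|_2\le\sqrt{d_*}\,\|K\|.\tag{S1}$$
Since $d_a\le N^{1/3}$ for $a\ge3$ and $k\le\log_2N$, we have $d_*\le Cs$.

We use the following facts. The first three follow from Vershynin (2018).

**(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$.

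**(F2)** The unit sphere of $\mathbb R^p$ has a net of at most $9^p$ points on which every quadratic form attains at least half its maximal absolute value.

**(F3)** Let $G$ be a $p\times M$ standard Gaussian matrix. If $p\le M$, then $\mathbb E\|GG^T/M-I\|_2^2\le Cp/M$. If $p,M\le d$, then $\mathbb E\|G\|_2^{2d}\le(Cd)^d$.

**(F4)** For $m\ge3$, a function on $SO(m)$ that is $\ell$-Lipschitz in Frobenius norm deviates from its Haar mean by $t$ with probability at most $2e^{-cmt^2/\ell^2}$ (Meckes, 2019, Theorem 5.17).

**(F5)** For symmetric $p\times p$ matrices, $\delta_F(e^A,e^B)\ge p^{-1/2}\|A-B\|_F$ (Bhatia, 2007, Theorem 6.1.4).

**(F6)** The group $\mathbb T$ of $q\times q$ lower triangular matrices with positive diagonal is solvable, hence amenable. So there are random $U_r\in\mathbb T$ such that, for every $T\in\mathbb T$, the total variation distance between the laws of $U_rT$ and $U_r$ tends to zero as $r\to\infty$ (Bondar and Milnes, 1981).

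**(F7)** Let $\theta$ have independent coordinates with density $\tau^{-1}\cos^2(\pi\theta_i/(2\tau))$ on $[-\tau,\tau]$. Suppose the observation lies in a compact manifold, has a smooth positive density, and has Fisher information at most $\mathcal I$ in each coordinate throughout this cube. Then every estimator satisfies $\mathbb E(\widehat\theta_i-\theta_i)^2\ge(\mathcal I+\pi^2/\tau^2)^{-1}$ (Gill and Levit, 1995).

## B Proof of Theorem 1

By equivariance of (2), we may take $X=Z$ and write $\Theta_a=e^{H_a}$ with $H\in\mathfrak p$. At the minimizer, $-H_a$ is the matrix logarithm in the theorem.

Define $S(z)\in\mathfrak p$ by $\langle S(z),K\rangle=\langle z,L(K)z\rangle/N$ for $K\in\mathfrak p$. The components of $S(Z)$ are the matrices $S_a$ in (3). Let $\mathcal G$ be the set of $z\in\mathbb R^N$ such that
$$\big|N^{-1}\langle L(K)z,L(K')z\rangle-\langle K,K'\rangle\big|\le\varepsilon\|K\|\|K'\|\quad\text{for all }K,K'\in\mathfrak g.\tag{S2}$$
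Put
$$\mathcal K=\Big\{H\in\mathfrak p:\sum_a\|H_a\|_2\le\varepsilon\Big\},\qquad \Psi(z,H)=H+S(z)-S(e^{L(H)/2}z).$$
The group $\mathcal O=\prod_aO(d_a)$ acts on arrays mode by mode, and on $\mathfrak p$ by conjugation. Both $\mathcal G$ and $\mathcal K$ are invariant, and both $S$ and $\Psi$ are equivariant. We need three lemmas, under the condition on $\varepsilon$ in part (I).

**Lemma S1.** *We have $\mathbb P(Z\notin\mathcal G)\le e^{-c\varepsilon^2N/s}$.*

**Lemma S2.** *For $z,z'\in\mathcal G$ and $H,H'\in\mathcal K$,*
$$\|S(z)-S(z')\|\le\frac{3|z-z'|}{\sqrt N},\qquad \|\Psi(z,H)-\Psi(z',H')\|\le C\varepsilon\Big(\|H-H'\|+\frac{|z-z'|}{\sqrt N}\Big).$$

**Lemma S3.** *Every equivariant $\ell$-Lipschitz map $f:\mathcal G\to\mathfrak p$ has an extension $\widetilde f$ to $\mathbb R^N$ such that, for $t>0$, each of the bounds*
$$\|\widetilde f_a(Z)\|_2\le C\ell\sqrt{d_a(d_a+t)},\qquad \sum_a\|\widetilde f_a(Z)\|_2\le C\ell\sqrt{d_*(d_*+t)}$$
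*holds with probability at least $1-e^{-t}$.*

### B.1 Proof of the theorem

Let $\Pi$ be the nearest-point projection onto the convex set $\mathcal K$. Choose $\varepsilon_0\le 1$ so that $C\varepsilon_0\le1/2$ in Lemma S2. For $z\in\mathcal G$, the map
$$H\mapsto\Pi\big(\Psi(z,H)-S(z)\big)$$
is a contraction of $\mathcal K$. Its unique fixed point $H^*(z)$ is equivariant. By Lemma S2, $H^*$ is $7/\sqrt N$-Lipschitz, and $V(z)=\Psi(z,H^*(z))$ is $C\varepsilon/\sqrt N$-Lipschitz.

Let $\mathcal E$ be the event that $Z\in\mathcal G$ and $\sum_a\|H_a^*(Z)\|_2\le\varepsilon/2$. Apply Lemma S1 and the second bound of Lemma S3 with $t=c\varepsilon^2N/s$. For $C_1$ large and $c$ small, they give the stated probability of $\mathcal E$.

On $\mathcal E$, the fixed point is interior to $\mathcal K$, so the projection is inactive. Hence
$$H^*=V(Z)-S(Z),\qquad\text{equivalently}\qquad S(y)=0\ \text{ for }\ y=e^{L(H^*)/2}Z.$$
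Every competitor in (2) has the form $\Theta_a=e^{H_a^*/2}e^{K_a}e^{H_a^*/2}$ with $K\in\mathfrak p$. The function $t\mapsto\langle y,e^{tL(K)}y\rangle$ is convex, and its derivative vanishes at zero. Its second derivative there is $|L(K)y|^2$.

Now $L(K)y=e^{L(H^*)/2}L(K')Z$, where $K_a'=e^{-H_a^*/2}K_ae^{H_a^*/2}$. By (S2) this vector is nonzero when $K\ne0$. Thus $H^*$ gives the unique minimizer. Applying Lemma S3 to $H^*$ and to $V$ proves (I).

For (II), if $N\ge C_0d_1^2$, then $s/\sqrt N\le C_0^{-1/2}+C_0^{-1/10}$. For large $C_0$ we may take $\varepsilon=\varepsilon_0$, and then $\mathbb P(\mathcal E^c)\le2e^{-c\sqrt N}\le C/N$. Integrating the first tail bound in (I) completes the proof. ∎

### B.2 Proof of Lemma S1

Let $T_ZK=L(K)Z/\sqrt N$. We bound the blocks of $T_Z^*T_Z-I$ corresponding to pairs of modes. The $a$th diagonal block has norm at most $\|W_a-I\|_2$, whose root mean square is at most $Cd_a/\sqrt N$ by (F3).

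For $a\ne b$, split $Z$ into $M=N/(d_ad_b)$ independent $d_a\times d_b$ slices $Z_j$. The $(a,b)$ block is the bilinear form $N^{-1}\sum_j\operatorname{tr}(K_a^TZ_jK_b^TZ_j^T)$. It has mean zero on traceless matrices, so its norm is at most
$$\frac{\sqrt{d_ad_b}}N\Big\|\sum_j\big(Z_j\otimes Z_j-\mathbb E\,Z_j\otimes Z_j\big)\Big\|_2.$$
By Jensen's inequality we may replace the expectation by an independent copy $Z_j'\otimes Z_j'$. Substituting $(Z_j\pm Z_j')/\sqrt2$ for the two copies turns the summand into $Z_j\otimes Z_j'+Z_j'\otimes Z_j$. The root mean square norm of the sum is therefore at most twice that of $B=\sum_jZ_j\otimes Z_j'$.

For $\mathbf j\in\{1,\dots,M\}^{2r}$, put $\tau_{\mathbf j}=\mathbb E\operatorname{tr}(Z_{j_1}^TZ_{j_2}\cdots Z_{j_{2r-1}}^TZ_{j_{2r}})$. Wick's formula gives $0\le\tau_{\mathbf j}\le\tau:=\mathbb E\operatorname{tr}(Z_1^TZ_1)^r$. Also $\sum_{\mathbf j}\tau_{\mathbf j}=M^r\tau$, because $\sum_jZ_j$ has the law of $\sqrt MZ_1$. Hence
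$$\mathbb E\|B\|_2^{2r}\le\mathbb E\operatorname{tr}(B^TB)^r=\sum_{\mathbf j}\tau_{\mathbf j}^2\le M^r\tau^2.$$
Taking $r=d_1$ and using (F3), we get $(\mathbb E\|B\|_2^2)^{1/2}\le C\sqrt M\,d_1$. Every block thus has root mean square norm at most $Cd_1/\sqrt N$. Summing the squares over the $k^2$ blocks gives
$$\mathbb E\|T_Z^*T_Z-I\|_2\le Ckd_1/\sqrt N.\tag{S3}$$

To remove $k$, repeatedly merge two of the modes $3,\dots,k$ whenever the product of their dimensions is at most $N^{1/3}$. At the end any two of the resulting modes have product above $N^{1/3}$, so at most five remain. The merged array has at most seven modes, each of dimension at most $\max(d_1,N^{1/3})$. By (S1), its space $\mathfrak g$ contains the original one isometrically. Applying (S3) to both arrays gives $\mathbb E\|T_Z^*T_Z-I\|_2\le Cs/\sqrt N$.

Finally, $\Delta(Z)=\max_{\|K\|=1}\big||T_ZK|-1\big|$ is $\sqrt{d_*/N}$-Lipschitz by (S1). Its mean is at most $Cs/\sqrt N\le\varepsilon/6$. By (F1), $\Delta\le\varepsilon/3$ with the required probability, and this implies (S2). ∎

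### B.3 Proof of Lemma S2

Let $g=e^{L(H)/2}$, so that $\|g-I\|_2\le\varepsilon$. For $K\in\mathfrak g$ and $0\le\tau\le1$, define $K^\tau\in\mathfrak g$ by $K_a^\tau=e^{-\tau H_a/2}K_ae^{\tau H_a/2}$. Then
$$L(K)g^\tau=g^\tau L(K^\tau),\qquad \|K^\tau-K\|\le2\varepsilon\|K\|.$$
On $\mathcal G$ we have $|L(K)z|\le\sqrt{2N}\|K\|$. Consequently,
$$|gL(K')z-L(K)z|\le C\varepsilon\sqrt N\|K\|\quad\text{whenever }\|K'-K\|\le2\varepsilon\|K\|.\tag{S4}$$

Fix $K,E\in\mathfrak p$. The derivative of $g$ with respect to $H$ in direction $E$ is $\frac12gL(\bar E)$, where $\bar E=\int_0^1E^\tau d\tau$. The derivative of $\langle S(gz),K\rangle$ is therefore
$$N^{-1}\langle gL(\bar E)z,\ gL(K^1)z\rangle=\langle E,K\rangle+O(\varepsilon)\|E\|\|K\|,$$
by (S4) and (S2). Since $\mathcal K$ is convex, $\Psi$ is $C\varepsilon$-Lipschitz in $H$.

For the dependence on $z$, we use
$$\langle z,Az\rangle-\langle z',Az'\rangle=\langle z-z',Az+Az'\rangle$$
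for symmetric $A$. Taking $A=L(K)$ gives the bound for $S$. For $A=gL(K)g-L(K)$, (S4) gives $|Az|,|Az'|\le C\varepsilon\sqrt N\|K\|$, which proves the bound for $\Psi$. ∎

### B.4 Proof of Lemma S3

Kirszbraun's theorem gives an $\ell$-Lipschitz extension $\bar f$. Its Haar average $\widetilde f(z)=\int_{\mathcal O}o^{-1}\cdot\bar f(o\cdot z)\,do$ is an equivariant $\ell$-Lipschitz extension. The matrix $\mathbb E\widetilde f_a(Z)$ is traceless and commutes with $O(d_a)$, so it is zero.

For a unit vector $u$, the variable $u^T\widetilde f_a(Z)u$ is therefore centered and $\ell\sqrt{d_a}$-Lipschitz. Facts (F1) and (F2) give the first bound, and also $\mathbb E\|\widetilde f_a(Z)\|_2\le C\ell d_a$. The sum over $a$ is $\ell\sqrt{d_*}$-Lipschitz by (S1), so (F1) gives the second bound. ∎

## C Proof of Theorem 2

We state one result for the upper bound and two for the lower bound. The *frame* of a full-rank $q\times m$ matrix $Y$ is the matrix $Q$ with orthonormal rows in the factorization $Y=TQ$, $T\in\mathbb T$.

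**Proposition S4.** *The estimator in Case 3 of Algorithm 1 satisfies $\mathbb E\min\{1,\delta_{\rm op}^2(\widehat\Sigma_a,\Sigma_a)\}\le C_p/d^2$, uniformly in all parameters.*

**Lemma S5.** *Draw $\Gamma$ from any prior, let $G$ be an independent $q\times m$ standard Gaussian matrix, and let $Q$ be the frame of $G\Gamma^{1/2}$. Consider a loss with values in $[0,1]$ that depends on the parameters only through $\Gamma$. The minimax risk in (1) is at least the Bayes risk for observing $Q$ alone.*

**Lemma S6.** *For $p\ge2$ and $M\ge1$, there is a prior on $\{\Sigma\succ0:\det\Sigma=1\}$ under which every estimator based on $M$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$ has $\mathbb E\min\{1,\delta_F^2(\widehat\Sigma,\Sigma)\}\ge c\min\{1,p/M\}$.*

### C.1 Proof of the theorem

*Upper bound.* The loss is at most one, and $d_1d_a/N=d_a/m$. Case 1 is Theorem 1(II).

In Case 2, let $d'=\lfloor m/C_0\rfloor$. Since $C_0d_2\le m<C_0d_1$, we have $d_2\le d'<d_1$. The cropped data have $md'$ entries, with $md'\ge C_0d'^2$ and $md'\ge m^2/(2C_0)$. Theorem 1(II) bounds the risk by $Cd_a^2/m^2$.

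In Case 3, we have $p=d_a\le m/d_2<C_0$. Proposition S4 bounds the risk by $C/d_2^2\le CC_0^2/m^2$.

In Case 4, either $a=1$ and $d_1/\sqrt N>C_0^{-1/2}$, or $a=2$ and $d_2/m>1/C_0$. In both situations $\rho_a\ge1/C_0$, and the trivial bound suffices.

*Lower bound.* For $a=1$, take $\sigma=1$ and $\Gamma=I$, and apply Lemma S6 with $M=m$. This gives $c\min\{1,d_1^2/N\}\ge c\rho_1^2/4$.

For $a\ge2$, set the factors of $\Gamma$ other than $\Sigma_a$ to the identity. Then $G\Gamma^{1/2}$ consists of $qm/d_a$ independent $\mathcal N(0,\Sigma_a)$ vectors, and $Q$ is a function of them. Lemmas S5 and S6 give $R_a^F\ge c\min\{1,d_a^2/(qm)\}$. Since $qm=\min(N,m^2)$, this is at least $c\rho_a^2/4$. ∎

### C.2 Proof of Proposition S4

A Gaussian log-determinant has variance of order $\log d$. The next lemma shows that the averaging in (4) removes this logarithm.

**Lemma S7.** *Let $Z,B$ be independent $d\times d$ standard Gaussian matrices. Let $Z'=\alpha Z+\beta B$, where $\alpha^2+\beta^2=1$ and $\beta>0$. Then*
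$$\big|\operatorname{Cov}(\log|\det Z|,\log|\det Z'|)\big|\le C\log(e/\beta^2).$$

Write $\Sigma=\Sigma_a$. For fixed invertible matrices $A_1,A_2$, we have $Y(u)=A_1Z(\Sigma^{1/2}u)A_2$, where $Z(v)=\sum_iv_iZ_i$ and the $Z_i$ are independent standard Gaussian matrices. For unit $v$, let
$$\xi(v)=\log|\det Z(v)|-\mathbb E\log|\det Z(v)|.$$

*Step 1: rewriting the objective.* Given $G$, put $M=\Sigma^{1/2}G$ and $H=\log(MM^T)$. Then $H$ is traceless and $\delta_{\rm op}((GG^T)^{-1},\Sigma)=\|H\|_2$. When $w\sim\mu$, the vector $Mw/|Mw|$ has $\mu$-density $J_H(v)=(v^Te^{-H}v)^{-p/2}$. Its relative entropy is
$$\mathcal D(H)=\int J_H\log J_H\,d\mu=p\int\log|Mw|\,d\mu=\frac p2\int\log(w^Te^Hw)\,d\mu.$$
By homogeneity of the determinant,
$$d\{F(G)-F(\Sigma^{-1/2})\}=\frac dp\mathcal D(H)+\int\xi\,(J_H-1)\,d\mu.\tag{S5}$$

For traceless $H$ with $\|H\|_2=1$, the function $t\mapsto\mathcal D(tH)$ and its derivative vanish at zero. Its second derivative is $p/2$ times an average of weighted variances of the eigenvalues of $H$, so it is positive. By compactness it is at least $2c_p$ for $0\le t\le1$. Convexity then gives
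$$\mathcal D(H)\ge c_p\min\{1,\|H\|_2^2\}\tag{S6}$$
for all traceless symmetric $H$.

*Step 2: localization.* The variable $|\det Z(v)|$ is a product of independent $\chi_r$ variables, $1\le r\le d$. The cumulant generating function of $\log\chi_r$ has second derivative $\frac14\psi'((r+\theta)/2)$ at $\theta$, where the trigamma function satisfies $\psi'(x)\le x^{-1}+x^{-2}$. Therefore
$$\log\mathbb Ee^{\pm\xi(v)/2}\le\sum_{r=1}^d\Big(\frac1{8r}+\frac1{2r^2}\Big)\le\log(3d).$$
By Markov's inequality, $\int e^{|\xi|/2}d\mu\le d^3$ with probability at least $1-6/d^2$. We work on this event. The entropy inequality $\int fJ\,d\mu\le\int J\log J\,d\mu+\log\int e^fd\mu$ gives, for all $H$,
$$\int|\xi|J_H\,d\mu\le2\mathcal D(H)+6\log d,\qquad\text{and in particular}\quad\int|\xi|\,d\mu\le6\log d.$$

We may assume that $d$ is large in terms of $p$, since otherwise the proposition is trivial. The right side of (S5) is at least $(d/p-2)\mathcal D(H)-12\log d$, so $\inf F$ is finite. At $\widehat G$, the left side is at most $1/d$. Hence $\mathcal D(\widehat H)\le C_p(\log d)/d$, and (S6) gives $\|\widehat H\|_2\le1$.

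*Step 3: local expansion.* For $\|H\|_2\le1$, we have $|J_H(v)-1-\frac p2v^THv|\le C_p\|H\|_2^2$ uniformly in $v$. Let $\Xi=\int vv^T\xi(v)\,d\mu$. Then (S5) and (S6) imply
$$(c_pd-C_p\log d)\|\widehat H\|_2^2\le C_p\|\Xi\|_F\|\widehat H\|_2+1/d.$$
It follows that $\|\widehat H\|_2\le C_p(1+\|\Xi\|_F)/d$. By Lemma S7,
$$\mathbb E\|\Xi\|_F^2\le C\iint\log\frac{e}{1-\langle v,v'\rangle^2}\,d\mu(v)\,d\mu(v')\le C_p.$$
Adding the failure probability $6/d^2$ proves the proposition. ∎

### C.3 Proof of Lemma S7

Reveal the rows of $Z$ and $Z'$ together. After $d-r$ rows, let $P,P'$ be the rank $r$ projections onto the orthogonal complements of the two row spans, and let $g,g'$ be the next rows. The two log-determinants are the sums over $r$ of $\log|Pg|$ and $\log|P'g'|$. Given the past, each term has the law of $\log\chi_r$. Terms from different steps are therefore uncorrelated.

Since $\operatorname{Cov}(\log\chi_r,\chi_r^2)=1$, we can write
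$$\log|Pg|-\mathbb E\log\chi_r=\frac{|Pg|^2-r}{2r}+\zeta,\qquad \mathbb E\zeta^2=\frac14\psi'(r/2)-\frac1{2r}\le\frac1{r^2}.$$
Given the past, $\zeta$ is orthogonal to every polynomial of degree at most two in $(g,g')$. Indeed, the conditional expectation of such a polynomial given $|Pg|$ is affine in $|Pg|^2$. The same holds for the primed remainder. The conditional covariance of $|Pg|^2$ and $|P'g'|^2$ is $2\alpha^2\operatorname{tr}(PP')$. Thus the covariance in the lemma has absolute value at most
$$\sum_{r=1}^d\Big(\frac{\mathbb E\operatorname{tr}(PP')}{2r^2}+\frac1{r^2}\Big).\tag{S7}$$

We next bound the overlap when $d-r\ge3$. Let $A,A',B_0$ consist of the first $d-r$ rows of $Z,Z',B$. Let $v$ belong to an orthonormal basis of $\ker A$, chosen as a function of that subspace. Put $b=B_0v$ and $W=A'(I-vv^T)$. Then $A'v=\beta b$, and $b$ is standard Gaussian and independent of $W$. The law of $W$ is invariant under orthogonal maps on the left, because these preserve $\ker A$.

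If $\beta b^Ty=1$, then $v-A'^Ty=-W^Ty$, so $|P'v|\le|W^Ty|$. We minimize over such $y$ and use independence and invariance to obtain
$$\mathbb E|P'v|^2\le\frac{\mathbb E|b|^{-2}}{\beta^2}\,\mathbb E\min_{y_1=1}|W^Ty|^2\le\frac{\mathbb E\min_{y_1=1}|A'^Ty|^2}{\beta^2(d-r-2)}=\frac{r+1}{\beta^2(d-r-2)}.$$
The last minimum is the squared distance from one Gaussian row to the span of the other $d-r-1$ rows.

Summing over the basis, the first term in (S7) is at most $2/(\beta^2d)$ when $d\ge8$ and $r\le d/4$. It is always at most $1/(2r)$. Use the first bound for $r\le\beta^2d/4$ and the second for larger $r$. The total is at most $C\log(e/\beta^2)$. For $d<8$, the second bound alone suffices. ∎

### C.4 Proof of Lemma S5

Write $G\Gamma^{1/2}=TQ$, and take $U_r$ from (F6), independent of $(\Gamma,G)$. By dominated convergence, the total variation distance between $(\Gamma,U_rTQ)$ and $(\Gamma,U_rQ)$ tends to zero.

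If $d_1\le m$, use the prior $\sigma^2\Sigma_1=U_rU_r^T$. Then $(\Gamma,X_{(1)})$ has the law of $(\Gamma,U_rTQ)$.

If $d_1>m$, use $\sigma^2\Sigma_1=VU_rU_r^TV^T+\delta I$, where $V$ is an independent $d_1\times m$ standard Gaussian matrix. Then $X_{(1)}$ can be generated as $(VU_rG+\sqrt\delta\,G')\Gamma^{1/2}$, with $G'$ another such matrix. Since $U_rG$ is almost surely invertible, $VU_rG$ has a Lebesgue density. Translation is continuous in $L^1$, so $(\Gamma,X_{(1)})$ converges in total variation to $(\Gamma,VU_rTQ)$ as $\delta\to0$.

In either case, the data can be simulated from $Q$ and independent randomness, with arbitrarily small total variation error jointly with $\Gamma$. The loss is bounded, so the claim follows. ∎

### C.5 Proof of Lemma S6

Let $h=\lfloor p/2\rfloor$. At least half of the $h\times h$ sign matrices satisfy $\|B\|_2\le C\sqrt h$ (Vershynin, 2018, Theorem 4.4.5). A Hamming ball of radius $h^2/4$ contains at most a fraction $e^{-h^2/8}$ of all sign matrices. Greedy selection therefore gives at least $\max\{2,e^{h^2/8}/2\}$ such matrices at pairwise distance above $h^2/4$.

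For $0<\eta\le1$, put
$$H_B=\frac{\eta}{C\sqrt h}\begin{pmatrix}0&B\\B^T&0\end{pmatrix},$$
padded by zeros if $p$ is odd. Then $\det e^{H_B}=1$, and by (F5) the matrices $e^{H_B}$ are $c\eta$-separated in $\delta_F$. The Kullback–Leibler divergence of the sample from a standard Gaussian sample is
$$\tfrac M2(\operatorname{tr}e^{H_B}-p)\le Mp\eta^2/2.$$
Take $\eta^2=c'\min\{1,p/M\}$ with $c'$ small, and use the uniform prior. Fano's inequality for large $h$, and Pinsker's inequality for bounded $h$, bound the testing error below by an absolute constant. ∎

## D Proof of Theorem 4

In this section $\mathfrak p$ contains only the modes $2,\dots,k$, and $L(K)$ acts on $\mathbb R^m$. Thus $\dim\mathfrak p=p_\circ\le d_\circ^2$, $\|L(K)\|_F^2=m\|K\|^2$, and $\|L(K)\|_2\le\sqrt{d_\circ}\|K\|$.

### D.1 Reduction and moments

We treat both estimators together. Let $w_i=\sum_{j=i}^qc_j$, with $w_i=0$ for $q<i\le m$. For $i\le q$, this gives $w_i=m+q+1-2i$ for Algorithm 2 and $w_i=m$ for the MLE. In both cases $0\le w_i\le2m$ and $\sum_iw_i=mq$. Direct summation shows that
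$$\omega:=\sum_{i<l}(w_i-w_l)=\sum_iw_i^2-mq^2=\begin{cases}qm^2-mq^2+q(q^2-1)/3&\text{for Algorithm 2},\\ qm^2-mq^2&\text{for the MLE}.\end{cases}$$
Define $\nu=m\omega/\{(m-1)(m+2)\}$. Condition (A1) forces $m\to\infty$. Hence $\nu=(1+o(1))Ne(\gamma)$ for Algorithm 2, and $\nu=(1+o(1))N(1-\gamma)$ for the MLE. In both parts of the theorem $\nu$ is of order $mq$, and so
$$\eta:=(d_\circ^3/\nu)^{1/4}\to0.$$
Constants in part (II) may depend on $\limsup\gamma$.

Represent $X_{(1)}$ using the lower triangular Cholesky factor of $\sigma^2\Sigma_1$. Left multiplication by an invertible lower triangular matrix changes (5) only by a constant. Writing $\Sigma_a^{1/2}\Theta_a\Sigma_a^{1/2}=e^{K_a}$, the objective becomes
$$\Phi(K)=\sum_jc_j\log\det\big(Q_{[j]}e^{L(K)}Q_{[j]}^T\big),$$
and the loss becomes $\min\{1,\|K\|^2\}$. Here $Q$ is Haar orthogonal, with rows $u_1,\dots,u_m$. The signs of the rows do not matter, so we may take $Q\in SO(m)$.

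Fix $K$, write $L=L(K)$, and consider one term $\phi(t)=\log\det(Q_{[j]}e^{tL}Q_{[j]}^T)$. Let $P$ project onto the row space of $Q_{[j]}e^{tL/2}$, and let $B=(I-P)LP$. Differentiation gives $dP/dt=(B+B^T)/2$ and
$$\phi'=\operatorname{tr}(PL),\qquad \phi''=\|B\|_F^2,\qquad \phi'''=\operatorname{tr}(B^TLB)-\operatorname{tr}(BLB^T).$$
In particular, $\Phi$ is convex along rays from zero, and
$$|\phi'''|\le2\|L\|_2\,\phi''.\tag{S8}$$
The first two derivatives of $t\mapsto\Phi(tK)$ at zero are
$$\langle\nabla,K\rangle:=\sum_iw_i\,u_i^TLu_i,\qquad h_K^2:=\sum_{i<l}(w_i-w_l)(u_i^TLu_l)^2.$$

For traceless symmetric $L$, we have $\mathbb E(u_1^TLu_1)^2=2\|L\|_F^2/\{m(m+2)\}$. The other second moments follow from exchangeability and the identities $\sum_iu_i^TLu_i=0$ and $\sum_{i,l}(u_i^TLu_l)^2=\|L\|_F^2$. We obtain
$$\mathbb E\langle\nabla,K\rangle^2=2\nu\|K\|^2,\qquad \mathbb Eh_K^2=\nu\|K\|^2,\qquad \mathbb E\|\nabla\|^2=2\nu p_\circ.\tag{S9}$$

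### D.2 Risks of the two estimators

For $\|K\|=1$, the function $h_K$ is $C\sqrt{md_\circ}$-Lipschitz in $Q$. By (F4) its variance is at most $Cd_\circ$. Together with (S9), this gives
$$\mathbb P\big(|h_K-\sqrt\nu|>\eta\sqrt\nu\big)\le2e^{-c\eta^2\nu/d_\circ}=2e^{-c\sqrt{\nu d_\circ}}.$$
Since $p_\circ\le\eta^2\sqrt{\nu d_\circ}$, we can take a union bound over the net in (F2). With probability at least $1-e^{-c\sqrt\nu}$, it follows that $h_K^2=(1+O(\eta))\nu\|K\|^2$ for all $K$.

Let $r=\eta/\sqrt{d_\circ}$. The function $\|\nabla\|$ is $Cm\sqrt{qd_\circ}$-Lipschitz in $Q$, and its mean is at most $\sqrt{2\nu}\,d_\circ=\sqrt2\,\eta\nu r$. By (F4), $\|\nabla\|\le\nu r/8$ except with probability at most $2e^{-c\sqrt{\nu/d_\circ}}\le2e^{-c\nu^{1/3}}$.

On these two events, (S8) gives
$$\Phi(K)=\langle\nabla,K\rangle+(1+O(\eta))\frac\nu2\|K\|^2\qquad\text{for }\|K\|\le r.$$
Thus $\Phi(K)>0=\Phi(0)$ when $4\|\nabla\|/\nu<\|K\|\le r$. Convexity along rays extends this to $\|K\|>r$. A global minimizer $\widehat K$ therefore exists, and every minimizer has norm at most $4\|\nabla\|/\nu\le1$. The inequality $\Phi(\widehat K)\le\Phi(-\nabla/\nu)$ now yields
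$$\|\widehat K+\nabla/\nu\|^2\le C\eta\|\nabla\|^2/\nu^2.$$

The exceptional event has probability $O(e^{-c\nu^{1/3}})$, and $\|\nabla\|\le mq\sqrt{d_\circ}$ always. Its contributions to the risk and to $\mathbb E\|\nabla\|^2/\nu^2$ are therefore $o(1/\nu)$. By (S9), the risk is $(1+o(1))\,2p_\circ/\nu$, uniformly in the parameters. This proves part (II) and the claim about Algorithm 2 in part (I).

### D.3 Minimax lower bound

We use the weights of Algorithm 2. By Lemma S5, it suffices to bound the Bayes risk for observing the frame $Q$ of $Y=G\Gamma^{1/2}=TQ$, where $\Gamma=e^{L(H)}$. Integrating $T$ out of the Gaussian density shows that $Q$ has a smooth positive density.

At $H=0$, the score of $Y$ in direction $K$ is $\frac12\operatorname{tr}(L(K)Y^TY)$. By the Bartlett decomposition, $T$ is independent of $Q$, and $\mathbb E\,T^TT$ is diagonal with entries $(m-i+1)+(q-i)=w_i$. The score of $Q$ is the conditional expectation of the score of $Y$, so it equals $\frac12\langle\nabla,K\rangle$. By (S9), the Fisher information in direction $K$ is $\nu\|K\|^2/2$.

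For general $H$, sending $Q$ to the frame of $Q\Gamma^{-1/2}$ is a bijection. It carries the law under $\Gamma'$ to the law under $\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$. The information at $H$ in direction $K$ is thus $\nu\|\widetilde K\|^2/2$, where
$$\widetilde K_a=\int_{-1/2}^{1/2}e^{tH_a}K_ae^{-tH_a}\,dt,\qquad \|\widetilde K\|\le e^{\max_a\|H_a\|_2}\|K\|.$$

Give the coordinates of $H$ in an orthonormal basis of $\mathfrak p$ the prior in (F7), with $\tau=1/(\eta\sqrt\nu)$. On its support, $\|H\|\le\tau\sqrt{p_\circ}\le\eta/\sqrt{d_\circ}$. Hence $\|H_a\|_2\le\eta$ for all $a$, and the support has diameter at most one.

Given any estimator, let $\widehat H$ be the projection of $(\log\widehat\Sigma_a)_{a\ge2}$ onto this cube. By (F5) and the diameter bound, the loss is at least $\|\widehat H-H\|^2$. Fact (F7) gives
$$\mathbb E\|\widehat H-H\|^2\ge\frac{p_\circ}{e^{2\eta}\nu/2+\pi^2\eta^2\nu}=(1-o(1))\frac{2p_\circ}{Ne(\gamma)}.$$
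This matches the risk of Algorithm 2 and proves part (I). ∎
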